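\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Generalized Index Coding and Discrete Polymatroids: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thomas and Rajan associated an index coding problem with coded side information to every discrete polymatroid $\D$. They showed that a perfect binary linear code of dimension $n$ for this problem makes $n\D$ representable over the binary field. We give a short proof of this theorem which works over every finite field. Modulo the transmissions, the messages span subspaces of a single quotient space. The gap between the required and the actual dimension of a span never decreases when a message is added. It starts at zero and ends at no more than zero, so it always vanishes. The same argument gives their theorem on binary matroids. We also show that, in each dimension $n$, a perfect binary linear code exists exactly when the natural matroid of $\D$ is binary.
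\end{abstract}

\section{Introduction}

In index coding, introduced by Birk and Kol \cite{BK}, a source broadcasts to receivers that already hold some of its messages, and tries to meet their demands with few transmissions. The receivers may instead hold linear combinations of messages \cite{LDH,BC}, and may also demand such combinations \cite{DSS}. The resulting model is called generalized index coding.

El Rouayheb, Sprintson and Georghiades \cite{ESG} built an index coding problem from a matroid, and showed that its perfect linear codes correspond to multilinear representations. Muralidharan and Rajan \cite{MR} extended the construction to discrete polymatroids. Thomas and Rajan \cite{TR} considered a version in which some receivers hold only a sum of messages. The main theorem for this version \cite[Theorem 2]{TR} states that a perfect linear code of dimension $n$ over $\F_2$ yields a representation of $n\D$ over $\F_2$. Our numbering and comparisons refer to the arXiv version of \cite{TR}; we have not compared with the text of the journal version.

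The proof in \cite{TR} passes to an auxiliary polymatroid and normalizes its representing matrix twice. For each subset of the ground set it then selects a maximizing vector and a family of subspaces. One dimension bound comes from the basis vectors, and the other from identities between matrix blocks, derived for each unsaturated coordinate. The proof for matroids in \cite{ESG} also normalizes the code, and then checks bases and circuits separately. Here these steps are replaced by the monotonicity of one function. The contributions are as follows.

\begin{itemize}
\item We prove the main theorem over any finite field (Lemma \ref{lem:rank} and Theorem \ref{thm:main}). The argument needs no normal form for the code and no extension of independent sets to bases. It never decodes at the third of the three families of receivers.
\item The same lemma gives the theorem of \cite{TR} on scalar binary codes and binary matroids (Theorem \ref{thm:matroid}).
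\item The converse of the main theorem is false \cite{TR}. We determine exactly when a perfect binary linear code exists, in every dimension (Theorem \ref{thm:exact}).
\end{itemize}

The ingredients have precedents. The decoding criterion in Lemma \ref{lem:decode} is standard; see \cite{LDH,BC}. Replacing a polymatroid by a system of sets is Helgason's natural matroid construction \cite{He}, whose bases and circuits are described in \cite{BCF}. The monotone function adapts the classical argument that a quotient of a matroid with the same rank is the matroid itself \cite[Section 7.3]{Ox}. Blasiak, Kleinberg and Lubetzky \cite[Sections 3 and 5]{BKL} bound the information gained by adding messages to a broadcast, and study a related index coding problem defined by matroid closure.

Sections \ref{sec:gic} and \ref{sec:prelim} fix the definitions. Section \ref{sec:equiv} records, for completeness, the remaining theorem of \cite{TR}. Section \ref{sec:main} proves the main theorem, Section \ref{sec:matroid} treats matroids and the converse, and Section \ref{sec:conc} concludes.

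\textit{Notations:} We write $[m]=\{1,\dots,m\}$, and $\col(A)$ for the column space of a matrix $A$. Integer vectors are ordered componentwise, $|u|$ is the sum of the entries of $u$, and $u(S)$ is the restriction of $u$ to $S$. Braces around a single element are sometimes omitted.

\section{Generalized Index Coding}
\label{sec:gic}

A source holds $t$ messages, each consisting of $n$ symbols of $\F_q$. Together they form a row vector $Z\in\F_q^{tn}$. A receiver is given by two matrices $(D,K)$: it knows $ZK$, its \emph{Has-set}, and demands $ZD$. A \emph{linear index code} of dimension $n$ and length $l$ is a $tn\times l$ matrix $L$ such that $(ZK,ZL)$ determines $ZD$ for every receiver. It is \emph{scalar} if $n=1$. It is \emph{perfect} if $l=n\mu$, where $\mu$ is the largest number of receivers sharing a Has-set.

\begin{lemma}
\label{lem:decode}
A receiver $(D,K)$ can decode from $ZL$ if and only if $\col(D)\subseteq\col([K~L])$.
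\end{lemma}
\begin{IEEEproof}
If $D=[K~L]P$, then $ZD=[ZK~~ZL]P$. Conversely, the receiver cannot distinguish a vector $Z$ with $Z[K~L]=0$ from the zero vector, so decoding forces $ZD=0$ for all such $Z$. Taking annihilators gives the inclusion.
\end{IEEEproof}

Regard column vectors as linear forms in $Z$, and put
\[
Q=\F_q^{tn}/\col(L).
\]
Each message symbol is a linear form, and so has a class in $Q$. For a set $T$ of messages, let $\spn{T}\subseteq Q$ be the span of the classes of their $n|T|$ symbols. Lemma \ref{lem:decode} says that, in $Q$, the demands of a receiver lie in the span of its Has-set. In particular:
\begin{itemize}
\item[$(*)$] If some receiver demands the message $z$ and knows only linear functions of the messages in $T$, then $\spn{z}\subseteq\spn{T}$.
\end{itemize}

\section{Matroids and Discrete Polymatroids}
\label{sec:prelim}

\subsection{Matroids}

Let $Y$ be a finite set, and let $\J$ be a nonempty family of subsets of $Y$ that is closed under taking subsets. Its members are called \emph{independent}, and other sets \emph{dependent}. The \emph{rank} $r(T)$ is the largest size of an independent subset of $T$. A \emph{basis} is an independent set of size $r(Y)$, and a \emph{circuit} is a minimal dependent set.

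The pair $(Y,\J)$ is a \emph{matroid} if, for independent $I,I'$ with $|I|<|I'|$, some $y\in I'\setminus I$ makes $I\cup y$ independent. It is \emph{binary} if there are vectors $v_y$ over $\F_2$ such that $\{v_y:y\in T\}$ has rank $r(T)$ for every $T\subseteq Y$.

\subsection{Discrete Polymatroids}

A \emph{discrete polymatroid} \cite{HH} on $[m]$ is a nonempty, finite, downward closed set $\D\subseteq\mathbb{Z}_{\ge0}^m$ with the following property. If $u,v\in\D$ and $|u|<|v|$, then some $w\in\D$ satisfies $u<w\le u\vee v$, where $\vee$ is the componentwise maximum. Its rank function is
\[
\rho(S)=\max_{u\in\D}|u(S)|,\qquad S\subseteq[m].
\]
Its \emph{basis vectors} are its maximal elements, that is, the $b\in\D$ with $|b|=\rho([m])$. An \emph{excluded vector} is a vector $u\in\mathbb{Z}_{\ge0}^m\setminus\D$ with $u_i\le\rho(\{i\})$ for all $i$.

The discrete polymatroid with rank function $n\rho$ is denoted by $n\D$. Subspaces $V_1,\dots,V_m$ of a vector space over $\F_q$ \emph{represent} $\D$ if $\dim\sum_{i\in S}V_i=\rho(S)$ for all $S\subseteq[m]$.

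Take disjoint sets $\zeta_1,\dots,\zeta_m$ with $|\zeta_i|=\rho(\{i\})$. Put $Y_S=\bigcup_{i\in S}\zeta_i$ and $Y=Y_{[m]}$. The \emph{type} of $T\subseteq Y$ is the vector $(|T\cap\zeta_i|)_{i\in[m]}$. Call $T$ independent if its type lies in $\D$. This defines the \emph{natural matroid} $\M_\D$ \cite{He,BCF}. The fact that it is a matroid will be used only in Section \ref{sec:matroid}.

Every vector of $\D$ is a type, and the types of the subsets of $T$ are exactly the vectors below the type of $T$. Hence the bases of $\M_\D$ are the sets whose type is a basis vector, and its circuits are the sets whose type is a minimal excluded vector. The independent subsets of $Y_S$ have the sizes $|u(S)|$ with $u\in\D$, so
\begin{equation}
\label{eq:rank}
r(Y_S)=\rho(S).
\end{equation}

\section{Linear Index Codes and Discrete Polymatroids}
\label{sec:equiv}

The first theorem of \cite{TR} is Lemma \ref{lem:decode} after a change of basis. The proof below is essentially the original one, and the result is not used later. The restriction $l\le tn$ is implicit in \cite{TR}, since (C1) cannot hold in rank $tn$ without it.

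\begin{theorem}[{\cite[Theorem 1]{TR}}]
Let $l\le tn$. A problem with $t$ messages has a linear index code over $\F_q$ of dimension $n$ and length $l$ if and only if some discrete polymatroid on $[t+1]$ of rank $tn$ is represented over $\F_q$ by the column spaces of $tn\times\rho(\{i\})$ matrices $A_i$ such that, with $A=[A_1\cdots A_t]$:

(C1) $\rho(\{i\})=n$ for $i\in[t]$, $\rho([t])=tn$ and $\rho(\{t+1\})=l$;

(C2) $\rank[AD~~AK~~A_{t+1}]=\rank[AK~~A_{t+1}]$ for every receiver $(D,K)$.
\end{theorem}
\begin{IEEEproof}
Under (C1) the matrix $A$ is invertible, and (C2) is the criterion of Lemma \ref{lem:decode} for $L=A^{-1}A_{t+1}$. Conversely, given a code $L$, let $A$ be the identity, and let the columns of $A_{t+1}$ be a basis of an $l$-dimensional space containing $\col(L)$. Then (C1) holds, and Lemma \ref{lem:decode} gives (C2).
\end{IEEEproof}

\section{Index Coding Problems from Discrete Polymatroids}
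\label{sec:main}

We state the constructions of \cite{TR} in a common form. A receiver is now written as a pair (demand, Has-set).

\begin{definition}
Let $(Y,\J)$ be as in Section \ref{sec:prelim}, with $N=|Y|$ and $k=r(Y)$. The problem $\I(Y,\J)$ has the messages $X\cup Y$, where $X=\{x_1,\dots,x_k\}$ is disjoint from $Y$, and the receivers
\begin{align*}
R_1&=\{(x,B): x\in X,\ B\text{ a basis}\},\\
R_2&=\Big\{\Big(y,\sum_{z\in C\setminus y}z\Big): C\text{ a circuit},\ y\in C\Big\},\\
R_3&=\{(y,X):y\in Y\}.
\end{align*}
For a matroid $\M$ we denote this problem by $\I_\M$, and for the natural matroid of $\D$ by $\I_\D$.
\end{definition}

These are exactly the problems of \cite{TR}. There, the receivers $S_1(b)$ are those of $R_1$ for which $B$ has type $b$. The receivers $S_2(c,j,p)$ are those of $R_2$ for which $C$ has type $c$ and $y$ is the $p$th element of $\zeta_j$.

As in \cite{TR}, $\mu=N$, so a perfect code has length $nN$. Indeed, the $N$ receivers in $R_3$ share a Has-set. Among receivers sharing a Has-set, at most $N$ have demands in $Y$, and at most $k\le N$ have demands in $X$. Both kinds occur together only if $k=1$ and the Has-set is a single message of $Y$. That message is then not demanded, so the total is again at most $N$.

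\begin{lemma}
\label{lem:rank}
For every linear index code for $\I(Y,\J)$ over $\F_q$, of dimension $n$ and length $l\le nN$,
\[
\dim\spn{T}=n\,r(T)\qquad\text{for all }T\subseteq Y.
\]
\end{lemma}
\begin{IEEEproof}
Put $\delta(T)=n\,r(T)-\dim\spn{T}$. We claim that adding a message $y\in Y\setminus T$ to $T$ never decreases $\delta$.

If $r(T\cup y)>r(T)$, then $n\,r(T)$ grows by at least $n$, and $\dim\spn{T}$ by at most $n$. Otherwise, take an independent $I\subseteq T$ of size $r(T)$. Then $I\cup y$ is dependent, so it contains a circuit $C$, and $y\in C$. The receiver in $R_2$ given by $C$ and $y$ shows, by $(*)$, that $\spn{y}\subseteq\spn{T}$. Thus neither term changes, and the claim holds.

The receivers in $R_1$ show, by $(*)$, that $\spn{X}\subseteq\spn{Y}$. So $\spn{Y}=Q$, whose dimension is at least $n(k+N)-l\ge nk$. Therefore
\[
0=\delta(\emptyset)\le\delta(T)\le\delta(Y)\le0
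\]
for every $T\subseteq Y$.
\end{IEEEproof}

The case $q=2$ of the next statement is \cite[Theorem 2]{TR}.

\begin{theorem}
\label{thm:main}
If $\I_\D$ has a perfect linear index code of dimension $n$ over $\F_q$, then $n\D$ is representable over $\F_q$.
\end{theorem}
\begin{IEEEproof}
Take $V_i=\spn{\zeta_i}$. By Lemma \ref{lem:rank} and \eqref{eq:rank},
\[
\dim\sum_{i\in S}V_i=\dim\spn{Y_S}=n\,r(Y_S)=n\rho(S)
\]
for every $S\subseteq[m]$.
\end{IEEEproof}

The receivers in $R_3$ served only to fix the length of a perfect code, and those in $R_2$ entered only through $(*)$. Lemma \ref{lem:rank} therefore remains true if each sum in $R_2$ is replaced by any collection of linear functions of $C\setminus y$. This includes the uncoded receivers of \cite{ESG}.

\begin{example}
In \cite[Example 3]{TR}, $\zeta_1=\{y_1\}$, $\zeta_2=\{y_2\}$, $\zeta_3=\{y_3,y_4\}$, and $Y$ is the only circuit. A perfect binary code sends $y_1+x_1$, $y_2+x_2$, $y_3+x_3$ and $y_4+x_1+x_2+x_3$. The classes of $x_1,x_2,x_3$ form a basis of $Q$, and the representation can be read off from the transmissions. The space $V_1$ is spanned by $x_1$, the space $V_2$ by $x_2$, and the space $V_3$ by $x_3$ and $x_1+x_2+x_3$.
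\end{example}

\section{Index Coding Problems from Matroids}
\label{sec:matroid}

For scalar binary codes, Lemma \ref{lem:rank} gives one half of an equivalence. The other half uses the code of \cite{ESG,TR}.

\begin{theorem}[{\cite[Theorem 3]{TR}}]
\label{thm:matroid}
A matroid $\M$ is binary if and only if $\I_\M$ has a perfect scalar linear index code over $\F_2$.
\end{theorem}
\begin{IEEEproof}
Given such a code, the classes in $Q$ of the messages of $Y$ represent $\M$, by Lemma \ref{lem:rank}.

Conversely, let column vectors $v_y\in\F_2^k$ represent $\M$. Put $\xi=(x_1,\dots,x_k)$ and send the $N$ symbols $y+\xi v_y$. Then $y=\xi v_y$ in $Q$, so by Lemma \ref{lem:decode} the receivers in $R_3$ can decode. The vectors of a basis span $\F_2^k$, which serves $R_1$. The vectors of a circuit are minimally dependent over $\F_2$ and hence sum to zero, which serves $R_2$.
\end{IEEEproof}

We next show that a larger dimension does not help. This is the first place where a necessary condition uses that the Has-sets in $R_2$ are sums.

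\begin{theorem}
\label{thm:exact}
Fix $n\ge1$. A matroid $\M$ is binary if and only if $\I_\M$ has a perfect linear index code of dimension $n$ over $\F_2$. In particular, $\I_\D$ has such a code if and only if $\M_\D$ is binary, and in that case $\D$ itself is representable over $\F_2$.
\end{theorem}
\begin{IEEEproof}
If $\M$ is binary, use the scalar code in each of the $n$ coordinates.

Conversely, take a perfect code, so that Lemma \ref{lem:rank} applies. Write $y^{(j)}\in Q$ for the class of the $j$th symbol of $y$. Let $C$ be a circuit with $|C|\ge3$, and put $s^{(j)}=\sum_{y\in C}y^{(j)}$. For $y\in C$, the space $\spn{y}$ has dimension $n$. By Lemma \ref{lem:decode} it lies in the span of the $n$ vectors $s^{(j)}-y^{(j)}$, so it equals that span. Hence $s^{(1)}\in\spn{y}$. Two distinct elements $y,y'$ of $C$ form an independent set, so $\spn{y}\cap\spn{y'}=0$. It follows that
\begin{equation}
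\label{eq:circuit}
\sum_{y\in C}y^{(1)}=0.
\end{equation}

Choose $P\subseteq Y$ with exactly one representative for each nonzero subspace of the form $\spn{y}$. Put $v_y=p^{(1)}$ if $p\in P$ and $\spn{p}=\spn{y}$, and put $v_y=0$ if $\spn{y}=0$.

Let $T\subseteq P$. If $T$ is independent, then its $n|T|$ symbols are linearly independent in $Q$, and hence so are the vectors $v_p$, $p\in T$. If $T$ is dependent, it contains a circuit $C$. By Lemma \ref{lem:rank}, a circuit $\{p\}$ has $\spn{p}=0$, and a circuit $\{p,p'\}$ has $\spn{p}=\spn{p'}$. So $|C|\ge3$, and the vectors are dependent by \eqref{eq:circuit}. Thus $\{v_y:y\in T\}$ has rank $r(T)$ whenever $T\subseteq P$.

For general $T\subseteq Y$, discard the elements with $\spn{y}=0$ and replace the others by their representatives. This changes neither the span of the $v_y$ nor $r(T)=\dim\spn{T}/n$. So the vectors $v_y$ represent $\M$.

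Finally, if $\M=\M_\D$, the spans of the sets $\{v_y:y\in\zeta_i\}$ represent $\D$, by \eqref{eq:rank}.
\end{IEEEproof}

\begin{example}
Let $e_1,e_2,e_3$ be a basis of $\F_2^3$, and let $\D$ be represented by the spans of $\{e_1,e_2\}$, $\{e_3,e_1+e_2+e_3\}$ and $\{e_3\}$. It is shown in \cite[Example 4]{TR} that $\I_\D$ has no perfect scalar binary linear code. Write $\zeta_2=\{y,y'\}$. Since $(2,1,1)$ is a minimal excluded vector, both $\zeta_1\cup\zeta_3\cup y$ and $\zeta_1\cup\zeta_3\cup y'$ are circuits. In a binary representation of $\M_\D$, the vectors of each would sum to zero. This forces $v_y=v_{y'}$, although $\zeta_2$ is independent. By Theorem \ref{thm:exact}, $\I_\D$ has no perfect binary linear code in any dimension.
\end{example}

\section{Conclusion}
\label{sec:conc}

A perfect linear code for $\I_\D$ represents $n\D$ in the space of linear forms modulo the transmissions. One monotone function verifies all the rank conditions at once, over any finite field. Over $\F_2$, such a code exists precisely when the natural matroid is binary, whatever the dimension. For other coefficients in the Has-sets of $R_2$, Lemma \ref{lem:rank} still gives a necessary condition for a linear code of length $nN$. We have not studied sufficient conditions in that setting.

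\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{LDH} N. Lee, A. G. Dimakis and R. W. Heath Jr., ``Index coding with coded side-information,'' arXiv:1501.00077, 2015.
\bibitem{BC} E. Byrne and M. Calderini, ``Error correction for index coding with coded side information,'' arXiv:1506.00785, 2015.
\bibitem{DSS} M. Dai, K. W. Shum and C. W. Sung, ``Data dissemination with side information and feedback,'' \emph{IEEE Trans. Wireless Commun.}, vol. 13, 2014.
\bibitem{ESG} S. El Rouayheb, A. Sprintson and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010; arXiv:0810.0068.
\bibitem{MR} V. T. Muralidharan and B. S. Rajan, ``Linear network coding, linear index coding and representable discrete polymatroids,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, pp. 4096--4119, 2016.
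\bibitem{TR} A. Thomas and B. S. Rajan, ``Generalized index coding problem and discrete polymatroids,'' arXiv:1701.03559, 2017. Journal version: \emph{Entropy}, vol. 22, no. 6, art. 646, 2020.
\bibitem{He} T. Helgason, ``Aspects of the theory of hypermatroids,'' in \emph{Hypergraph Seminar}, Lecture Notes in Math., vol. 411, Springer, 1974.
\bibitem{BCF} J. E. Bonin, C. Chun and T. Fife, ``The natural matroid of an integer polymatroid,'' arXiv:2209.03786, 2022.
\bibitem{Ox} J. G. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.
\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489, 2011.
\bibitem{HH} J. Herzog and T. Hibi, ``Discrete polymatroids,'' \emph{J. Algebraic Combin.}, vol. 16, 2002; arXiv:math/0307236.
\end{thebibliography}

\end{document}
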